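# Asymptotic Theory of Principal Component Analysis for Time Series Data of Large Effective Rank, with a Frequency-Domain Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal component analysis (PCA) is routinely applied to time series with many components. Zhang and Tong proved a central limit theorem for the eigenvalues, loadings and proportions of variation of a linear process of fixed dimension. We let the dimension grow with the sample size $n$, and measure it by the effective rank $r$. Their conclusion can fail once $r$ is of order $\sqrt n$. Serial dependence then rotates the sample eigenvectors, and for larger $r$ a test of a zero loading can reject a true hypothesis with probability tending to one. We reweight the periodogram through a data-driven fixed point equation and prove that the resulting estimators are asymptotically normal, at rate $\sqrt n$ and with no asymptotic bias, for all $r\le c_0n$. When $r=o(n)$ the variance is that of Zhang and Tong. The proof needs moments of some order above four, and no Gaussianity, sparsity or separability. Confidence intervals follow without estimation of the variance.

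## 1. Introduction

PCA is a standard way to summarise panels of asset returns, economic indicators and climate records. Such data are serially dependent, and the number $p$ of series is often not small compared with their length $n$. Two questions arise: how far does the fixed-dimensional theory extend, and what should replace it when it fails?

For fixed $p$, the independent case goes back to Anderson (1963). Zhang and Tong (2022), using Hannan (1976), treated linear processes and showed that inference on loadings must account for lagged cross-covariances. Kokoszka and Reimherr (2013) considered a fixed process in a Hilbert space. The expansions of Jirak and Wahl (2023) allow weak dependence and growing dimension. For well separated leading eigenvalues, they require the effective rank $r$ to be at most of order $\sqrt n$.

Larger $r$ is well understood for independent data. In the Gaussian case the bias of a sample eigenvector is essentially a shrinkage (Koltchinskii and Lounici, 2016), and Koltchinskii, Löffler and Nickl (2020) removed it for $r=o(n)$. For $p$ proportional to $n$, see Paul (2007), Bai and Yao (2008), Mestre (2008) and Bai and Ding (2012).

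Results for dependent data in this range use extra structure. Onatski (2012) and Ding and Yang (2021) assume that the noise, or the data, have a covariance that separates into a spatial and a temporal factor. Liu, Aue and Paul (2015) and Namdari, Aue and Paul (2025) study the bulk of the spectrum for simultaneously diagonalisable filters. Choi and Yuan (2024) and Lyu and Yuan (2025) study factor models under conditions on factor strength.

We give estimators that obey a central limit theorem for linear processes with general matrix coefficients, from fixed dimension up to $r\le c_0n$. To our knowledge, no such theorem was available beyond $r$ of order $\sqrt n$. The main obstacle is that the bias is no longer a shrinkage, so no scalar correction removes it. We correct each frequency separately.

The construction has precedents. With one common weight, it resembles the inversions of Mestre (2008) and Bai and Ding (2012). Fan, Johnstone and Sun (2018) removed eigenvector bias in random effects models by choosing a combination of finitely many mean square matrices. Lyu and Yuan (2025) used Toeplitz weights, chosen by cross-validation, to strengthen weak factors. Our proofs use block resolvents (Knowles and Yin, 2017), cumulant expansions (Khorunzhy, Khoruzhenko and Pastur, 1996) and a differential equation for the characteristic function (Lytova and Pastur, 2009).

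Section 2 defines the estimators and proves the main theorem. Section 3 treats fixed dimension and finds the bias of ordinary PCA. Section 4 gives confidence intervals, and Section 5 concludes. The main lemma is proved in the Appendix.

## 2. A central limit theorem

We observe $X(1),\dots,X(n)$ from the $p$-dimensional process
$$X(t)=\sum_{j\ge0}G(j)e(t-j).\tag{1}$$
The dimension, the coefficients and the law of $e(t)$ may depend on $n$. All estimators use centred data, so an unknown mean may be added.

Let $\Gamma(s)=\mathrm E\,X(t+s)X(t)^T$, $\Gamma=\Gamma(0)$ and $f(\omega)=(2\pi)^{-1}\sum_s\Gamma(s)e^{-\mathrm is\omega}$. Let $C_n$ be the sample covariance matrix, with divisor $n$. The eigenpairs of $\Gamma$ and $C_n$, in decreasing order, are $(\lambda_k,\phi_k)$ and $(l_k,a_k)$, with $\lambda_{p+1}=l_{p+1}=0$. The estimators are scale equivariant, so we take $\lambda_1=1$. Put
$$r=\operatorname{tr}\Gamma,\qquad \gamma_k=r^{-1}\sum_{i\le k}\lambda_i,\qquad H_k=\sum_{i\ne k}\frac{\phi_i\phi_i^T}{\lambda_k-\lambda_i}.$$
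The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. Integrals in $\omega$ are over $[-\pi,\pi]$. Fix $K\ge1$, $q>4$ and an integer $k_0$.

**Assumption 1.** The variables $e_a(t)$, $a\le p$, $t\in\mathbb Z$, are independent, and identically distributed in $t$. They have mean 0, variance 1 and $\mathrm E|e_a(t)|^q\le K$. Also $p=O(n^\nu)$ for some $\nu<q/2-1$.

**Assumption 2.** $\sum_j(1+j)^2\|G(j)\|\le K$ and $\sum_j(1+j)^2\|G(j)\|_F\le K\sqrt r$.

**Assumption 3.** $\lambda_k-\lambda_{k+1}\ge1/K$ for $k\le k_0$.

Thus $p=O(n)$ is always allowed, and later eigenvalues may coincide. If $r$ is of order $p$, the second bound in Assumption 2 follows from the first, with a larger $K$.

The third and fourth cumulants of $e_a(t)$ are $\kappa_{3a}$ and $\kappa_{4a}$. The sign $\lesssim$ hides constants that do not depend on $n$, $p$ or $r$. We write $Y_n\approx\mathcal N(0,\sigma_n^2)$ if the Lévy distance between the two laws tends to zero.

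To define the estimators, let $\omega_j=2\pi j/n$, with indices taken modulo $n$. For complex weights with $w_j=w_{-j}$, set
$$d_j=n^{-1/2}\sum_{t=1}^n\{X(t)-\bar X\}e^{-\mathrm it\omega_j},\qquad C_w=\frac1n\sum_jw_jd_jd_j^*.$$
The matrix $C_w$ is symmetric, and $w\equiv1$ gives $C_n$. Let $M=\lfloor n^{2/3}\rfloor$, and let $(\mathcal Kx)_j=(2M+1)^{-1}\sum_{|i-j|\le M}x_i$ be the Daniell smoother. For $k\le k_0$, consider
$$w_j=1+\frac1{2M+1}\sum_{|i-j|\le M}\frac{w_i^2}{n}\,d_i^*\big(C_w-l_ka_ka_k^T-zI\big)^{-1}d_i.\tag{2}$$

Let $\hat w_k(z)$ be the limit obtained by iterating (2) from $w\equiv1$. For real $z$, let $\mu_k(z)$ be the $k$th largest eigenvalue of $C_{\hat w_k(z)}$. Define $\hat\lambda_k$ as the root of $\mu_k(z)=z$ nearest to $l_k$. With $\hat a_k$ the corresponding unit eigenvector, define
$$\hat\phi_k=\frac{\hat a_k}{\{1-\mu_k'(\hat\lambda_k)\}^{1/2}},\qquad\hat\gamma_k=\frac{\sum_{i\le k}\hat\lambda_i}{\operatorname{tr}C_n}.$$
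If any step is undefined, use ordinary PCA. Signs are chosen so that $\hat\phi_k^T\phi_k\ge0$ and $a_k^T\phi_k\ge0$. The vector $\hat\phi_k$ is not of unit length, because its normalisation undoes the shrinkage.

Put $\eta=1/(3K)$, $\delta=\eta/10$ and $\mathbb D_k=\{z\in\mathbb C:|z-\lambda_k|\le\eta\}$. Let $\varrho=n^{-1}\max_j(\mathcal K\|d\|^2)_j$, where $\|d\|^2$ is the sequence $(\|d_j\|^2)$. For $s\in[1,2]$, consider the condition
$$|l_k-\lambda_k|\le s\delta\quad(k\le k_0),\qquad l_{k_0+1}\le\lambda_{k_0+1}+s\delta.\tag{3}$$

**Lemma 1.** *Suppose that Assumption 3 holds, that (3) holds with $s=2$, and that $\varrho$ is below a small constant depending on $K$. For $z\in\mathbb D_k$, the right side of (2) is a $\frac12$-contraction of $\{\|w-1\|_\infty\le\delta\}$. The estimators are well defined, and $|\hat\lambda_k-l_k|+\min_\pm\|\hat\phi_k\pm a_k\|\lesssim\varrho$. For $h$ analytic on $\mathbb D_k$,*
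$$-\frac1{2\pi\mathrm i}\oint_{\partial\mathbb D_k}h(z)\,(C_{\hat w_k(z)}-zI)^{-1}dz=h(\hat\lambda_k)\hat\phi_k\hat\phi_k^T.\tag{4}$$

*Proof.* We have $\|C_w-C_{w'}\|\le\|C_n\|\|w-w'\|_\infty$ and $\|C_n\|\le2$. The spectrum of $C_n-l_ka_ka_k^T$ is at distance at least $\eta$ from $\mathbb D_k$. So the inverse in (2) has norm at most $2/\eta$. The right side of (2) is therefore $1+O(\varrho)$, with Lipschitz constant $O(\varrho)$. The iterates converge uniformly, so $\hat w_k$ is analytic and $\hat w_k(\bar z)=\overline{\hat w_k(z)}$.

Since $\|C_{\hat w_k(z)}-C_n\|\lesssim\varrho$, this matrix has exactly one eigenvalue $\mu_k(z)$ in $\mathbb D_k$. It is simple, analytic in $z$, and equal to $l_k+O(\varrho)$. By Rouché's theorem, $\mu_k(z)-z$ has exactly one zero in $\mathbb D_k$, which is real by symmetry. Cauchy's estimate gives $\mu_k'(\hat\lambda_k)=O(\varrho)$, and the spectral gap gives $\hat a_k=\pm a_k+O(\varrho)$. The inverse in (4) has a single pole, with residue $\hat a_k\hat a_k^T/\{\mu_k'(\hat\lambda_k)-1\}$. $\square$

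Let $\mathcal C$ be the union of the circles $\partial\mathbb D_k$, $k\le k_0$. Put $R_0=(\Gamma-zI)^{-1}$ and $R_1=(C_n-zI)^{-1}$. On $\partial\mathbb D_k$, put $\hat R=(C_{\hat w_k(z)}-zI)^{-1}$.

Let $u,v:\mathcal C\to\mathbb C^p$ be deterministic and continuous, with norms bounded uniformly in $n$. For a matrix function $A$, write $\langle A\rangle=\operatorname{Re}\oint_{\mathcal C}u^TAv\,dz$. Set
$$\hat Z=\sqrt n\langle\hat R-R_0\rangle,\qquad Z_1=\sqrt n\langle R_1-R_0\rangle,\qquad Z_{\rm lin}=-\sqrt n\langle R_0(C_n-\Gamma)R_0\rangle.$$

**Lemma 2.** *Under Assumptions 1–3 there are $c_0,\epsilon>0$, depending only on $K,q,\nu,k_0$, such that the following hold if $r\le c_0n$. Write $\rho_n=(r/n)^{1/2}+n^{-\epsilon}$.*

*(a) With probability tending to one, Lemma 1 applies and $\varrho\lesssim r/n+n^{-1/2}$.*

*(b) $\hat Z-Z_{\rm lin}=\zeta_n+O_p(n^{-\epsilon})$, where $\mathrm E|\zeta_n|\lesssim\rho_n$.*

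*(c) $\hat Z\approx\mathcal N(0,s_n^2)$ for a bounded deterministic sequence $s_n$. Up to $o_p(1)$, $\hat Z$ is a function of $e(1-M),\dots,e(n)$.*

*(d) With $D(z)=-(2\pi/n)\int f(\omega)\operatorname{tr}\{f(\omega)R_0(z)\}\,d\omega$,*
$$Z_1-Z_{\rm lin}=-\sqrt n\langle R_0DR_0\rangle+O_p(\rho_n+r^{3/2}/n).$$

We state the main result for linear combinations, which gives joint limits by the Cramér–Wold device. Take bounded deterministic $c_k,c_k'\in\mathbb R$ and $u_k\in\mathbb R^p$, for $1\le k\le k_0$, which may depend on $n$. Define
$$T_n=\sum_{k=1}^{k_0}\big\{c_k(\hat\lambda_k-\lambda_k)+u_k^T(\hat\phi_k-\phi_k)+c_k'\,r(\hat\gamma_k-\gamma_k)\big\},$$
$$\Omega=\sum_{k=1}^{k_0}\Big\{c_k\phi_k\phi_k^T+\tfrac12(H_ku_k\phi_k^T+\phi_ku_k^TH_k)+c_k'\Big(\sum_{i\le k}\phi_i\phi_i^T-\gamma_kI\Big)\Big\}.$$
Under Assumption 1, the variance that the formulas of Zhang and Tong assign to this combination is
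$$\sigma^2(\Omega)=4\pi\int\operatorname{tr}\{\Omega f(\omega)\Omega f(\omega)\}\,d\omega+\sum_a\kappa_{4a}\Big[\sum_j\{G(j)^T\Omega G(j)\}_{aa}\Big]^2.$$

**Theorem 1.** *Let Assumptions 1–3 hold and let $r\le c_0n$.*

*(i) $\sqrt n\,T_n=\sqrt n\operatorname{tr}\{\Omega(C_n-\Gamma)\}+O_p(\rho_n)$.*

*(ii) There is a deterministic sequence $\sigma_n$ such that*
$$\sqrt n\,T_n\approx\mathcal N(0,\sigma_n^2),\qquad|\sigma_n-\sigma(\Omega)|\lesssim(r/n)^{1/2}+o(1).$$

*In particular, $\sqrt n\,T_n\approx\mathcal N\{0,\sigma^2(\Omega)\}$ whenever $r=o(n)$.*

*Proof.* We first treat $L_n=\sqrt n\operatorname{tr}\{\Omega(C_n-\Gamma)\}$. The matrix $\Omega$ is the sum of a bounded matrix of bounded rank and an $O(1/r)$ multiple of $I$. Hence $X(t)^T\Omega X(t)$ has a bounded moment of order $q/2>2$, and $\sum_j(1+j)^2\|\Omega G(j)\|_F\lesssim1$.

Centring at $\bar X$ changes $L_n$ by $O_p(n^{-1/2})$. Cutting (1) at a fixed lag $m$ changes the centred sum by $O(m^{-2})$ in $L^2$, uniformly in $n$, by the argument for (A3) below. After the cut, the central limit theorem for $m$-dependent arrays applies. The fourth moment formula and Parseval's identity give the variance $\sigma^2(\Omega)+o(1)$ for the uncut sum. Thus $L_n\approx\mathcal N\{0,\sigma^2(\Omega)\}$.

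Fix $k$ and drop it from the notation. By (4), for a bounded real vector $x$,
$$
\begin{aligned}
(x^T\hat\phi)(\hat\phi^T\phi)-x^T\phi&=-\frac1{2\pi\mathrm i}\oint x^T(\hat R-R_0)\phi\,dz,\\
(\hat\lambda-\lambda)(\hat\phi^T\phi)^2&=-\frac1{2\pi\mathrm i}\oint(z-\lambda)\phi^T(\hat R-R_0)\phi\,dz.
\end{aligned}\tag{5}
$$
Both right sides are $O_p(n^{-1/2})$ by Lemma 2(c). The choice $x=\phi$ gives
$$\hat\phi^T\phi=1+\tfrac12\{(\hat\phi^T\phi)^2-1\}+O_p(1/n).$$

By (A3), $\operatorname{tr}(C_n-\Gamma)=O_p\{(r/n)^{1/2}\}$. Since $\gamma_k\le k/r$,
$$r(\hat\gamma_k-\gamma_k)=\sum_{i\le k}(\hat\lambda_i-\lambda_i)-\gamma_k\operatorname{tr}(C_n-\Gamma)+O_p(1/n).$$
On $\partial\mathbb D_k$, take $v=\phi_k$ and
$$u(z)=-\frac1{2\pi\mathrm i}\Big\{\Big(c_k+\sum_{i\ge k}c_i'\Big)(z-\lambda_k)\phi_k+u_k-\tfrac12(u_k^T\phi_k)\phi_k\Big\}.$$
These expansions give
$$\sqrt n\,T_n=\hat Z-\sqrt n\Big(\sum_kc_k'\gamma_k\Big)\operatorname{tr}(C_n-\Gamma)+O_p(n^{-1/2}).\tag{6}$$

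For $A$ analytic on $\mathbb D_k$, the residue theorem gives
$$
\begin{aligned}
\frac1{2\pi\mathrm i}\oint x^TR_0AR_0\phi\,dz&=x^THA(\lambda)\phi+(x^T\phi)\,\phi^TA'(\lambda)\phi,\\
\frac1{2\pi\mathrm i}\oint(z-\lambda)\phi^TR_0AR_0\phi\,dz&=\phi^TA(\lambda)\phi.
\end{aligned}\tag{7}
$$
Take $A=C_n-\Gamma$. If $\hat Z$ is replaced by $Z_{\rm lin}$, the first two terms on the right of (6) sum to $L_n$. So (i) follows from Lemma 2(b).

If $r\le\sqrt n$, take $\sigma_n=\sigma(\Omega)$ and use (i). Otherwise the trace term in (6) is $O_p(r^{-1/2})$, and we take $\sigma_n=s_n$ from Lemma 2(c).

Finally, pass to any subsequence on which $\sigma_n$, $\sigma(\Omega)$ and $r/n$ converge. By Lemma 2(b), the normal limits of $\sqrt nT_n$ and $L_n$ are at $L^1$-Wasserstein distance $\lesssim\lim(r/n)^{1/2}$. That distance is $(2/\pi)^{1/2}$ times the difference of their standard deviations. $\square$

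## 3. Fixed dimension and ordinary PCA

Assumptions 1 and 2 restrict the innovations and the memory more than those of Zhang and Tong do. They are needed only when the process changes with $n$.

**Corollary 1.** *Let $X(t)$ be a fixed stationary ergodic process with $\lambda_1>\dots>\lambda_p>0$. Then $|\hat\lambda_k-l_k|+\|\hat\phi_k-a_k\|=O(n^{-2/3})$ almost surely, for all $k$. Hence the limit laws in Theorem 1 of Zhang and Tong (2022) hold for the corrected estimators under the assumptions of that theorem.*

*Proof.* We have $C_n\to\Gamma$ almost surely, and $\varrho\le\operatorname{tr}C_n/(2M+1)$. Apply Lemma 1 with $k_0=p$. $\square$

The next result shows when the correction is needed. Define
$$A_k=2\pi\int f(\omega)\operatorname{tr}\{H_kf(\omega)\}\,d\omega,\qquad\tilde A_k=2\pi\int f(\omega)\operatorname{tr}\{H_k^2f(\omega)\}\,d\omega.$$
Both matrices are real and symmetric, with norm $O(r)$.

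**Theorem 2.** *Under the conditions of Theorem 1, for $k\le k_0$ and bounded deterministic $x$,*
$$
\begin{aligned}
l_k-\lambda_k&=\phi_k^T(C_n-\Gamma)\phi_k+\frac{\phi_k^TA_k\phi_k}{n}+O_p(\chi_n),\\
x^T(a_k-\phi_k)&=x^TH_k(C_n-\Gamma)\phi_k+\frac{x^TH_kA_k\phi_k}n-\frac{\phi_k^T\tilde A_k\phi_k}{2n}\,x^T\phi_k+O_p(\chi_n),
\end{aligned}
$$
*where $\chi_n=n^{-1/2}\rho_n+(r/n)^{3/2}$.*

*Proof.* The identities (5) hold with $(l_k,a_k,R_1)$ in place of $(\hat\lambda_k,\hat\phi_k,\hat R)$. On $\partial\mathbb D_k$, the term $\phi_k\phi_k^T/(\lambda_k-z)$ of $R_0$ contributes $O(1/n)$ to $D$. The rest of $D$ is analytic on $\mathbb D_k$, with value $A_k/n$ and derivative $-\tilde A_k/n$ at $\lambda_k$.

Apply Lemma 2(d) and (7). The choice $x=\phi_k$ gives $(a_k^T\phi_k)^2=1-\phi_k^T\tilde A_k\phi_k/n+O_p(\chi_n)$. If $r/n\to0$, dividing by $a_k^T\phi_k$ or its square yields both formulas. If $r/n$ stays away from zero, then so does $\chi_n$, and they are trivial. Subsequences reduce the general case to these two. $\square$

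So ordinary PCA obeys the fixed-dimensional limit theory when $r=o(\sqrt n)$, in line with Jirak and Wahl (2023). The term $H_kA_k\phi_k/n$ is orthogonal to $\phi_k$, and describes a rotation. It vanishes when $f(\omega)$ is a scalar function times $\Gamma$, so it is absent from the independent and separable models.

**Example.** Let
$$X_1(t)=2e_1(t),\qquad X_2(t)=e_1(t-1),\qquad X_j(t)=\frac{e_j(t)+e_j(t-1)}{\sqrt2}\quad(j\ge3).$$
After rescaling, this satisfies Assumptions 2 and 3 with $k_0=1$. Here $\Gamma=\operatorname{diag}(4,1,\dots,1)$, so the second loading of the first component is zero. We have
$$f_{21}(\omega)=\frac{e^{-\mathrm i\omega}}\pi,\qquad\operatorname{tr}\{H_1f(\omega)\}=\frac{1+(p-2)(1+\cos\omega)}{6\pi}.$$
Hence the second coordinate of $H_1A_1\phi_1$ is $(p-2)/9$. The classical asymptotic variance of this loading is $4/9$. If $p/\sqrt n\to c$, Theorem 2 gives
$$\tfrac32\sqrt n\,a_{1,2}\Longrightarrow\mathcal N(c/6,1).$$
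If $\sqrt n\ll p\ll n$, the left side tends to infinity in probability. The usual test then rejects the true hypothesis with probability tending to one, even with the correct time series variance. By Theorem 1, $\frac32\sqrt n\,\hat\phi_{1,2}\Longrightarrow\mathcal N(0,1)$ for all $p=o(n)$.

## 4. Inference without estimating the asymptotic covariance

The device of Ibragimov and Müller (2010) avoids estimating $\sigma_n$. Fix $S\ge2$ and cut the series into $S$ consecutive segments of length $\lfloor n/S\rfloor$. Keep the first $n'=\lfloor n/S\rfloor-M$ observations of each.

Let $\theta$ be $\lambda_k$, $\gamma_k$ or $x^T\phi_k$, with $x$ bounded and deterministic. Let $\hat\theta_1,\dots,\hat\theta_S$ be its corrected estimates from the $S$ blocks. Orient each estimated eigenvector to have a positive inner product with the first. Let $\bar\theta$ and $\hat s^2$ be the mean and the sample variance, with divisor $S-1$, of the estimates.

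**Corollary 2.** *Let Assumptions 1–3 hold with $r\le c_0n'$. Suppose that the sequence $\sigma_{n'}$ given by Theorem 1 for $\theta$ is bounded away from zero. Then $\sqrt S(\bar\theta-\theta)/\hat s\Longrightarrow t_{S-1}$.*

*Proof.* In each block, $\|\hat\phi_k\|^2=1+O(\varrho)$ and $|\hat\phi_k^T\phi_k|\to1$ in probability. For small $c_0$ the orientations therefore agree with probability tending to one.

By (6) and Lemma 2(c), each scaled error is, up to $o_p(1)$, a function of the innovations in its block and the preceding $M$ time points. The trace term is covered by the same truncation, (A7). These sets of innovations are disjoint. So the errors are asymptotically independent centred normal variables with a common variance, and the continuous mapping theorem applies. $\square$

By Theorem 1(ii), the variance condition holds if $\sigma(\Omega)$ is bounded away from zero and $r/n$ is below a small constant.

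## 5. Conclusion

For time series, ordinary PCA can give spurious loadings once the effective rank reaches $\sqrt n$. Reweighting the periodogram restores a centred normal limit, and valid intervals, up to a constant multiple of $n$.

Some bound of this order is necessary. For Gaussian white noise with $p/n$ large, a spike of fixed size cannot be detected consistently (Onatski, Moreira and Hallin, 2013). We have not found the best $c_0$, nor a closed form for $\sigma_n$ when $r$ is of order $n$. Long memory, dependent innovation coordinates in growing dimension, and finite-sample performance are also not treated here.

## Appendix. Proof of Lemma 2

Here $r$ is used only as an upper bound, so we replace it by $\max(r,\sqrt n)$. This does not affect Lemma 2 if $\epsilon\le1/4$.

### A.1. Preliminary bounds

Let $\iota_s$ be the coordinate vectors of $\mathbb R^n$, with $\iota_s=0$ for $s\notin\{1,\dots,n\}$. Let $g_{ja}$ be column $a$ of $G(j)$. The $p\times n$ data matrix is
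$$\mathbf X=\sum_\alpha\xi_\alpha B_\alpha,\qquad\alpha=(a,t),\quad\xi_\alpha=e_a(t),\quad B_\alpha=\sum_jg_{ja}\iota_{t+j}^T.$$
With $J$ the centring projection, $C_n=\mathbf XJ\mathbf X^T/n$.

We have $\sum_\alpha B_\alpha\iota_s\iota_{s'}^TB_\alpha^T=\Gamma(s-s')$. Assumption 2 gives $\sum_h(1+h^2)\|\Gamma(h)\|\lesssim1$ and $\sum_h(1+h^2)\|\Gamma(h)\|_1\lesssim r$. Hence, for complex matrices and vectors of suitable sizes,
$$
\begin{gathered}
\sum_\alpha|\operatorname{tr}A^TB_\alpha|^2\lesssim\|A\|_F^2,\qquad\sum_\alpha\|AB_\alpha^Tx\|^2\lesssim\|A\|_F^2\|x\|^2,\\
\sum_\alpha\|B_\alpha y\|^2\lesssim r\|y\|^2,\qquad\|B_\alpha\|_F\lesssim1,\qquad\sum_\alpha\|B_\alpha\|_F^2\le nr.
\end{gathered}\tag{A1}
$$

For any $p\times n$ matrix $N$,
$$\Big|\sum_\alpha x^TB_\alpha N^TB_\alpha y\Big|\lesssim\|N\|\|x\|\|y\|,\qquad\sum_\alpha\|B_\alpha^TNB_\alpha^Tx\|^2\lesssim\|N\|^2\|x\|^2.\tag{A2}$$
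The first sum equals $\sum_h\sum_s\{x^T\Gamma(h)N\iota_s\}y_{s-h}$, and Cauchy–Schwarz applies for each $h$. For the second, write
$$B_\alpha^TNB_\alpha^Tx=\sum_{j,j'}(g_{ja}^Tx)(g_{j'a}^TN\iota_{t+j})\iota_{t+j'}.$$
The $(j,j')$ term has $\ell^2$ norm in $\alpha$ at most $\|G(j)\|\|G(j')\|\|N\|\|x\|$.

The variance of a quadratic form in $\xi$ is at most a constant times the sum of its squared coefficients. For $\operatorname{tr}(AC_n)$ these coefficients are $n^{-1}\operatorname{tr}(AB_\alpha JB_\beta^T)$. Sum first over $\beta$ using (A1), and note that $\Gamma-\mathrm EC_n=\operatorname{Var}\bar X$. This gives
$$\operatorname{Var}\operatorname{tr}(AC_n)\lesssim\frac{\operatorname{tr}(A\Gamma A^*)}n,\qquad\|\mathrm EC_n-\Gamma\|\lesssim\frac1n,\qquad\|\mathrm EC_n-\Gamma\|_1\lesssim\frac rn.\tag{A3}$$
Summing over coordinates gives
$$\mathrm E\|(C_n-\Gamma)x\|^2\lesssim(r/n)\|x\|^2.\tag{A4}$$

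Let $\varepsilon_j=n^{-1/2}(e^{-\mathrm it\omega_j})_{t\le n}$ and $F_j=2\pi\operatorname{Re}f(\omega_j)$. For a complex symmetric $n\times n$ matrix $Q$,
$$\mathcal S(Q):=\frac1n\sum_\alpha B_\alpha QB_\alpha^T=\frac1n\sum_j(\varepsilon_j^*Q\varepsilon_j)F_j+O(\|Q\|/n).\tag{A5}$$
Indeed, $\mathcal S(Q)=n^{-1}\sum_{s,s'}Q_{ss'}\Gamma(s-s')$. The sum on the right of (A5) is the same expression with $\Gamma(\cdot)$ periodised modulo $n$. The difference has norm at most $n^{-1}\|Q\|\sum_h|h|\|\Gamma(h)\|$.

We also need
$$\mathrm E\|C_n-\Gamma\|\lesssim(r/n)^{1/2}.\tag{A6}$$
We use Theorem 2 of Abdalla and Zhivotovskiy (2023), which states the following. Let $Y_i$ be i.i.d. centred vectors with covariance $\Sigma$, whose linear functionals have equivalent $L^q$ and $L^2$ norms for some $q>4$. Put $\mathbf r=\operatorname{tr}\Sigma/\|\Sigma\|$, $T=\|\Sigma\|(n\mathbf r)^{1/2}$ and $\tilde Y_i=Y_i1\{\|Y_i\|^2\le T\}$. If $n/\mathbf r$ exceeds a constant, then
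$$\mathrm E\Big\|n^{-1}\sum_{i\le n}(\tilde Y_i\tilde Y_i^T-\mathrm E\tilde Y_i\tilde Y_i^T)\Big\|\lesssim\|\Sigma\|(\mathbf r/n)^{1/2}.$$
For linear images of our innovations, the norm equivalence is Rosenthal's inequality. Also $\operatorname{Var}\|Y_i\|^2\lesssim\|\Sigma\|\operatorname{tr}\Sigma$ and $\mathrm E\|Y_i\|^2\le T/2$. Removing the truncation thus costs at most $8\operatorname{Var}\|Y_i\|^2/T$, which is of the same order.

Put $\beta_j=\|G(j)\|+\|G(j)\|_F/\sqrt r$. For nonzero $\beta_j,\beta_{j'}$, let $Y_t$ stack $G(j)e(t-j)/\beta_j$, $G(j')e(t-j')/\beta_{j'}$ and an independent standard normal variable. Its covariance has norm in $[1,2]$ and trace at most $2r+1$.

The $Y_t$ are independent if $j=j'$. Otherwise the parity of $\lfloor t/|j-j'|\rfloor$ splits them into two classes of independent vectors, and Jensen's inequality lets us enlarge each class to $n$ terms. So the $(j,j')$ term of $\mathbf X\mathbf X^T/n-\Gamma$ has expected norm $\lesssim\beta_j\beta_{j'}(r/n)^{1/2}$. Since $\sum_j\beta_j\lesssim1$ and $\mathrm E\|\bar X\|^2\lesssim r/n$, (A6) follows.

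### A.2. Truncation and a good event

Choose $\epsilon_0>0$ with $q(\frac12-\epsilon_0)>1+\nu$ and $(q-2)(\frac12-\epsilon_0)\ge1$. Cut (1) at lag $M$. The expected squared Frobenius norm of the change in $\mathbf X$ is $\lesssim nrM^{-4}\lesssim n^{-2/3}$.

Next truncate the innovations at $n^{1/2-\epsilon_0}$. With probability tending to one, none of the $O(np)$ remaining innovations is altered. Centre and standardise them, and absorb their standard deviations, which are $1+O(1/n)$, into $G(j)$. The shift in mean is annihilated by $J$. The new data matrix $\mathbf X'$ thus satisfies
$$\|(\mathbf X-\mathbf X')J\|_F=O_p(n^{-1/3}).\tag{A7}$$

The matrices $\Gamma$ and $f$ change by $O(1/n)$ in operator norm and $O(r/n)$ in trace norm. So $Z_1$ and $Z_{\rm lin}$ change by $O_p(n^{-1/3})$ on the good event below. We now work with the truncated model and drop the prime. Section A.1 still applies, and $|\xi_\alpha|\le\tau:=2n^{1/2-\epsilon_0}$.

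Let $\mathcal A(s)$ be the event that (3) holds and $\varrho\le sC_1r/n$, for a large constant $C_1$. Put $\mathcal A=\mathcal A(1)$. We claim that $P(\mathcal A^c)$ is *negligible*, meaning $O(n^{-C})$ for every $C$.

By Talagrand (1996), a convex $L$-Lipschitz function of $\xi$ deviates from its median by $x$ with probability at most $4\exp\{-x^2/(16\tau^2L^2)\}$. By (A1), the map $\xi\mapsto\mathbf X$ is $O(1)$-Lipschitz in Frobenius norm. We apply the inequality three times.

* The function $\sup_{\|x\|=1}\{n^{-1/2}\|J\mathbf X^Tx\|-(x^T\Gamma x+\delta/2)^{1/2}\}$ has $L\lesssim n^{-1/2}$. By (A6), it has a nonpositive median if $c_0$ is small. This gives the upper bounds in (3).
* The functions $n^{-1/2}\|J\mathbf X^T(\phi_i+\phi_j)\|$, $i,j\le k_0$, also have $L\lesssim n^{-1/2}$, and (A3) locates their medians. They control the compression of $C_n$ to the span of $\phi_1,\dots,\phi_{k_0}$. The min–max principle gives the lower bounds in (3).
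* Each $(\mathcal K\|d\|^2)_j^{1/2}$ has mean square $O(r)$ and $L\lesssim M^{-1/2}$. Since $rM/\tau^2\gtrsim n^{1/6}$, the bound on $\varrho$ follows.

This proves the claim. By (A7), the original data lie in $\mathcal A(2)$ with probability tending to one, which proves (a).

From now on, $\mathrm E$ and $\operatorname{Var}$ are conditional on $\mathcal A$, and negligible terms are omitted. Write $\partial_\alpha=\partial/\partial\xi_\alpha$. An unmarked $\sup$ is over $\xi_\alpha\in[-\tau,\tau]$, with the other variables fixed.

Let $\mathcal A_\alpha$ be the event that the data with $\xi_\alpha$ set to zero lie in $\mathcal A(3/2)$. It is independent of $\xi_\alpha$. For large $n$ it contains $\mathcal A$, and on it the whole segment $|\xi_\alpha|\le\tau$ lies in $\mathcal A(2)$. All functions below are polynomially bounded on $\mathcal A(2)$, and there are polynomially many $\alpha$. So, for each $\alpha$, we may replace $\mathcal A$ by $\mathcal A_\alpha$ and integrate over $\xi_\alpha$ with its unconditional law.

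For smooth $F$, Taylor expansion at $\xi_\alpha=0$ then gives
$$\mathrm E\,\xi_\alpha F=\mathrm E\,\partial_\alpha F+O(\mathrm E\sup|\partial_\alpha^2F|),\tag{A8}$$
$$\operatorname{Var}F\lesssim\sum_\alpha\mathrm E\big\{|\partial_\alpha F|^2+|\partial_\alpha^2F|^2+\tau^2\sup|\partial_\alpha^3F|^2\big\}.\tag{A9}$$
For (A9), use the Efron–Stein inequality $\operatorname{Var}F\lesssim\sum_\alpha\mathrm E|F-F|_{\xi_\alpha=0}|^2$ and $\mathrm E\xi_\alpha^6\lesssim\tau^2$. This gives the bound with derivatives evaluated at $\xi_\alpha=0$. The expression in braces at zero is at most a constant times its value at any $|\xi_\alpha|\le2$, and $P(|\xi_\alpha|\le2)\ge3/4$.

### A.3. Resolvent bounds

Let $z\in\mathcal C$, and let $w$ be deterministic with $\|w-1\|_\infty\lesssim r/n$. Put $W=\sum_{j\ne0}w_j\varepsilon_j\varepsilon_j^*$, so that $C_w=\mathbf XW\mathbf X^T/n$. Define
$$R=(C_w-zI)^{-1},\qquad N=n^{-1/2}R\mathbf XW,\qquad Q=W-n^{-1}W\mathbf X^TR\mathbf XW,$$
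$$\mathcal R=\begin{pmatrix}R&N\\N^T&-Q\end{pmatrix},\qquad\mathcal B_\alpha=\begin{pmatrix}0&B_\alpha\\B_\alpha^T&0\end{pmatrix}.$$
The matrix $\mathcal R$ is symmetric, and bounded on $\mathcal A(2)$. Differentiating each block gives
$$\partial_\alpha\mathcal R=-n^{-1/2}\mathcal R\mathcal B_\alpha\mathcal R.\tag{A10}$$
The same formula holds for the derivative in $\mathbf X$ along any direction.

By Gronwall's inequality, $\|\mathcal B_\alpha\mathcal Ry\|$ changes by a bounded factor as $\xi_\alpha$ ranges over $[-\tau,\tau]$. By (A1), $\sum_\alpha\|\mathcal B_\alpha y\|^2\lesssim n\|y\|^2$. We identify $v\in\mathbb C^p$ with $(v,0)\in\mathbb C^{p+n}$.

**Lemma 3.** *The following hold uniformly in $z$, for deterministic unit vectors and deterministic $A$ with $\|A\|\le1$.*

*(i) $\operatorname{Var}\operatorname{tr}(A\mathcal R)\lesssim1$.*

*(ii) For $F=y^T\mathcal Ry'$, $\operatorname{Var}F\lesssim1/n$ and $\mathrm E|F-\mathrm EF|^4\lesssim n^{-1-2\epsilon_0}$.*

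*(iii) $\|\mathrm EN^Tv\|\lesssim n^{-1/2}$ and $\mathrm E\|N^Tv\|_\infty^4\lesssim n^{-2\epsilon_0}$.*

*(iv) Let $\Theta(\mathbf X)$ be real. Suppose that on $\mathcal A(2)$ its $i$th derivative is $O(n^{-i/2})$ for $0\le i\le3$, as a multilinear form for the operator norm. Then $\operatorname{Var}\Theta\lesssim n^{-2\epsilon_0}$.*

*Proof.* (i) The off-diagonal blocks of $\mathcal RA\mathcal R$ have Frobenius norm $O(\sqrt n)$. So the first derivatives contribute $O(1)$ to (A9), by (A1). For $i=2,3$, the $i$th derivative is $O(n^{-i/2}\|B_\alpha\|_F^2)$, and these contribute $O(r/n)$.

(ii) By (A1) and (A10), $\sum_\alpha|\partial_\alpha F|^2\lesssim1/n$ and $\sup|\partial_\alpha F|\lesssim n^{-1/2}$. Also $\sum_\alpha\sup|\partial_\alpha^iF|^2\lesssim n^{1-i}$ for $i=2,3$. This gives the variance bound. Now apply (A9) to $|F-\mathrm EF|^2$. The same bounds show that its variance is $\lesssim n^{-2}+\tau^2n^{-2}$.

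(iii) Write $v^TNy=n^{-1/2}\sum_\alpha\xi_\alpha v^TRB_\alpha Wy$ and apply (A8). The errors total
$$O\Big(n^{-3/2}\,\mathrm E\sum_\alpha\|\mathcal B_\alpha\mathcal Rv\|\,\|B_\alpha Wy\|\Big)=O(n^{-1/2}).$$
By (A10) and (A2), the first derivatives sum to $-v^TN\mathcal TWy+O(1/n)$. Here $\mathcal T$ is the Toeplitz matrix with entries $n^{-1}\operatorname{tr}\{R\Gamma(s'-s)\}$.

Summing over its diagonals gives $\|\mathcal T\|\lesssim r/n$ and, by (i), $\mathrm E\|\mathcal T-\mathrm E\mathcal T\|\lesssim1/n$. Taking the supremum over $y$ gives
$$\|\mathrm EN^Tv\|\lesssim(r/n)\|\mathrm EN^Tv\|+n^{-1/2}.$$
The first claim follows for small $c_0$. The second follows by summing (ii) over the $n$ coordinates.

(iv) The gradient of $\Theta$ has Frobenius norm $O(n^{-1/2})$, so $\sum_\alpha|\partial_\alpha\Theta|^2\lesssim1/n$. Let $h_\alpha$ be independent standard normal variables. Chevet's inequality for Gaussian matrices, applied at each lag, gives
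$$\Big(\mathrm E_h\Big\|\sum_\alpha h_\alpha B_\alpha\Big\|^2\Big)^{1/2}\lesssim\sum_j\{\|G(j)\|_F+\sqrt n\|G(j)\|\}\lesssim\sqrt n.$$
With $s_\alpha=\pm1$ the sign of $\partial_\alpha^2\Theta$,
$$\sum_\alpha|\partial_\alpha^2\Theta|=\mathrm E_h\,\nabla^2\Theta\Big[\sum_\alpha h_\alpha B_\alpha,\sum_\alpha s_\alpha h_\alpha B_\alpha\Big]\lesssim1.$$
Each term is $O(1/n)$, so $\sum_\alpha|\partial_\alpha^2\Theta|^2\lesssim1/n$. The third derivatives contribute $\lesssim\tau^2n^{-3}\cdot nr\lesssim n^{-2\epsilon_0}$ to (A9). $\square$

### A.4. The weights

Put $m_j=n^{-1}w_j^2d_j^*Rd_j$. Then $m_0=0$, and $\varepsilon_j^*Q\varepsilon_j=w_j-m_j$ for $j\ne0$.

Each Fourier coefficient $n^{-1}\sum_jm_je^{-\mathrm ih\omega_j}$ is a constant minus $n^{-1}\operatorname{tr}(AQ)$, with $\|A\|\le1$. By Lemma 3(i), its standard deviation is $O(1/n)$. The Fourier multipliers of $\mathcal K$ are $O[\min\{1,n/(M|h|)\}]$ for $|h|\le n/2$. Therefore
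$$\mathrm E\|\mathcal Km-\mathrm E\mathcal Km\|_\infty\lesssim M^{-1}\log n.\tag{A11}$$

Since $f$ has a bounded second derivative, $\|(\mathcal KF)_j-F_j\|\lesssim(M/n)^2$. The smoother is symmetric and $n^{-1}\sum_j|m_j|\lesssim1$. So replacing $m$ by $\mathcal Km$ in $n^{-1}\sum_jm_jF_j$ costs $O(n^{-2/3})$. By (A5), (A11) and $\mathcal S(I)=\Gamma$,
$$\mathrm E\|\mathcal S(Q)-\Gamma-D_w\|\lesssim n^{-2/3}\log n,\qquad D_w=\frac1n\sum_j\{w_j-1-\mathrm E(\mathcal Km)_j\}F_j.\tag{A12}$$

As in Lemma 1, $w\mapsto1+\mathrm E\mathcal Km$ is a contraction. Let $w^\circ(z)$ be its fixed point. It is deterministic and continuous in $z$, and satisfies $\|w^\circ-1\|_\infty\lesssim r/n$ and $D_{w^\circ}=0$.

We compare $w^\circ$ with the weights $\hat w_k$ computed from the original data. On $\partial\mathbb D_k$, the inverse in (2) differs from the undeflated resolvent by a bounded matrix $xy^T$ of rank one. Since $\sum_i|d_i^*x||y^Td_i|\lesssim n$, deflation changes the right side of (2) by $O(1/M)$. By (A7), truncation changes $R$ and $Q$, and hence $\mathcal Km$, by $O_p(n^{-5/6})$, uniformly in $z$.

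So, by (A11), $w^\circ$ solves (2) up to an error whose sup norm has integral $O_p(n^{-2/3}\log n)$ over the circle. By contraction, $\|\hat w_k-w^\circ\|_\infty$ obeys the same bound. With $Z_w=\sqrt n\langle R-R_0\rangle$, it follows that
$$\hat Z=Z_{w^\circ}+O_p(n^{-1/6}\log n).\tag{A13}$$
This proves the second statement of (c).

For $w\equiv1$, replace $\mathcal Km$ by $m$ in $D_w$, and then $R$ by $R_0$. By (A6), the second replacement costs $O\{(r/n)^{3/2}\}$. For $j\ne0$ we have $\|\mathrm Ed_jd_j^*-2\pi f(\omega_j)\|_1\lesssim r/n$. Passing from the Riemann sum to the integral gives
$$\|D_1-D\|\lesssim(r/n)^{3/2}+n^{-2/3}.\tag{A14}$$

### A.5. Asymptotic normality

Let $w$ be $w^\circ$ or $1$, and write $Z=Z_w$. Put $x=R_0u$ and
$$U_\alpha=\operatorname{Re}\oint_{\mathcal C}x^TB_\alpha N^Tv\,dz,\qquad\Delta_\alpha=\xi_\alpha U_\alpha-\partial_\alpha U_\alpha.$$
By definition, $\sum_\alpha\xi_\alpha x^TB_\alpha N^Tv=\sqrt n\,x^TC_wRv$. By (A10) and (A2),
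$$\sum_\alpha\partial_\alpha(x^TB_\alpha N^Tv)=\sqrt n\,x^T\mathcal S(Q)Rv+O(n^{-1/2}).$$
Now use $(C_w-zI)R=I$, $x^T(\Gamma-zI)=u^T$ and (A12). With an error measured in $L^1$,
$$Z=-\sum_\alpha\Delta_\alpha-\sqrt n\langle R_0D_wR\rangle+O(n^{-1/6}\log n).\tag{A15}$$

**Step 1: the third cumulant.** We show that
$$\mathrm E\Big|\sum_\alpha\kappa_{3a}\partial_\alpha^2U_\alpha\Big|\lesssim n^{-1/2}.\tag{A16}$$
Write $B=B_\alpha$. By (A10), $\frac n2\partial_\alpha^2(x^TBN^Tv)$ equals
$$-(BQB^Tx)^TRBN^Tv-(QB^Tx)^TB^TNB^TRv+(B^TNB^Tx)^T(N^TBN^Tv-QB^TRv).$$
By (A1), (A2) and Cauchy–Schwarz, the last two terms have absolute sums $O(\sqrt n)$ over $\alpha$. Up to sign, the weighted sum of the first term is
$$\sum_{j_1,j_2,j_3}\Big[\sum_a\kappa_{3a}(g_{j_1a}^Tx)(g_{j_2a}^TRg_{j_3a})\Big]\Big[\sum_tQ_{t+j_1,t+j_2}(N^Tv)_{t+j_3}\Big],$$
where entries with an index outside $\{1,\dots,n\}$ are zero.

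The first bracket is $\lesssim\|G(j_1)\|\|G(j_2)\|\|G(j_3)\|_F$. In the second, split $Q$ into $Q-\mathrm EQ$ and $\mathrm EQ$. The first part is $O(1)$ in $L^1$, by Cauchy–Schwarz and Lemma 3(ii). The second part is $v^TNy$ for a deterministic $y$ of norm $O(\sqrt n)$, so it is $O(1)$ in $L^1$ by Lemma 3(ii) and (iii). The total is $O(\sqrt r)$, and (A16) follows.

**Step 2: a Lyapunov bound.** Define
$$b_\alpha^2=\oint_{\mathcal C}\big(\|B_\alpha^Tx\|^2+\|\mathcal B_\alpha\mathcal Ru\|^2+\|\mathcal B_\alpha\mathcal Rv\|^2\big)|dz|,\qquad y_\alpha=|U_\alpha|+|\partial_\alpha Z|+n^{-1/2}b_\alpha^2.$$
Then $b_\alpha\lesssim1$, $\sum_\alpha b_\alpha^2\lesssim n$ and, by (A1), $\sum_\alpha y_\alpha^2\lesssim1$. For $1\le i\le3$,
$$\sup|\partial_\alpha^iU_\alpha|+\sup|\partial_\alpha^{i+1}Z|\lesssim n^{-i/2}b_\alpha^2.\tag{A17}$$
Moreover, $\max_\alpha y_\alpha\lesssim n^{-1/2}+\oint(\|N^Tu\|_\infty+\|N^Tv\|_\infty)|dz|$. With $\vartheta=\min\{1,(q-4)/2\}$, Lemma 3(iii) gives
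$$\mathrm E\sum_\alpha y_\alpha^{2+\vartheta}\lesssim n^{-\epsilon_0\vartheta/2}.\tag{A18}$$

**Step 3: expansion in one variable.** Fix $\alpha$ and suppress it. Primes denote $\partial_\alpha$, a subscript 0 denotes the value at $\xi=0$, and $\mathrm E_\alpha$ integrates over $\xi$. By (A17) and $|\xi|\le\tau$,
$$
\begin{aligned}
\Delta&=\xi U_0+(\xi^2-1)U_0'+O\{n^{-\epsilon_0}y_0(1+\xi^2)\},\\
Z-Z_0&=\xi Z_0'+\tfrac12\xi^2Z_0''+O(n^{-\epsilon_0}y_0\xi^2).
\end{aligned}
$$
Expanding one order further gives $\mathrm E_\alpha\Delta=\frac12\kappa_3U_0''+O(n^{-3/2}b_0^2)$. Define
$$\Theta_\alpha=UZ'+\kappa_3\big(U'Z'+\tfrac12UZ''\big)+\tfrac12\kappa_4U'Z''.$$
Both $\mathrm E_\alpha\{\Delta(Z-Z_0)\}$ and $\mathrm E_\alpha\Theta_\alpha$ equal
$$U_0Z_0'+\kappa_3\big(U_0'Z_0'+\tfrac12U_0Z_0''\big)+\big(1+\tfrac12\kappa_4\big)U_0'Z_0''+O(n^{-\epsilon_0}y_0^2).$$

Let $\psi=e^{\mathrm i\theta Z}$, with $\theta$ in a bounded real interval. Then
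$$|\psi-\psi_0-\mathrm i\theta\psi_0(Z-Z_0)|\lesssim|Z-Z_0|^{1+\vartheta},\qquad|\psi-\psi_0|\lesssim\min(|Z-Z_0|,|Z-Z_0|^\vartheta).$$
Since $4+2\vartheta\le q$, these bounds yield
$$\mathrm E_\alpha(\Delta\psi)=\mathrm E_\alpha\big\{\big(\tfrac12\kappa_3U''+\mathrm i\theta\Theta_\alpha\big)\psi\big\}+O\big(y_0^{2+\vartheta}+n^{-\epsilon_0}y_0^2+n^{-3/2}b_0^2\big).$$
When $|\xi|\le2$, we have $y_0\lesssim y$ and $b_0\lesssim b$. So the subscript 0 may be dropped from the error after taking expectations.

Sum over $\alpha$, and use (A16) and (A18). With $\Theta=\sum_\alpha\Theta_\alpha$ and $\epsilon=\min(\epsilon_0\vartheta/2,1/7)$,
$$\mathrm E\Big(\psi\sum_\alpha\Delta_\alpha\Big)=\mathrm i\theta\,\mathrm E(\Theta\psi)+O(n^{-\epsilon}).\tag{A19}$$

**Step 4: the limit.** Consider the four sequences $(U_\alpha)$, $(\partial_\alpha U_\alpha)$, $(\partial_\alpha Z)$ and $(\partial_\alpha^2Z)$. By (A10), each is the real part of a contour integral of a multilinear function of $\mathcal R$. By (A1), these functions are bounded from the operator norm into $\ell^2$. The variable $\Theta$ is a bounded bilinear expression in these sequences. By (A10) again, it satisfies the hypothesis of Lemma 3(iv). Hence $\mathrm E(\Theta\psi)=\mathrm E\Theta\,\mathrm E\psi+O(n^{-\epsilon_0})$.

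Take $w=w^\circ$ and $\varphi(\theta)=\mathrm E\psi$. Since $D_{w^\circ}=0$, (A15) and (A19) give
$$\varphi'(\theta)=\theta\,\mathrm E\Theta\,\varphi(\theta)+O(n^{-\epsilon}).$$
Thus $\varphi(\theta)=\exp(\theta^2\mathrm E\Theta/2)+O(n^{-\epsilon})$. As $|\varphi|\le1$, we must have $\mathrm E\Theta\le o(1)$. With (A13), this proves (c) for $s_n^2=\max(0,-\mathrm E\Theta)$.

### A.6. The linear term

Again let $w$ be $w^\circ$ or $1$. Fix $z$ and put
$$F=u^TRv+u^TR_0(C_n-\Gamma)R_0v,\qquad\Lambda=\|(R-R_0)u\|+\|(R-R_0)v\|+r/n.$$
Since $R-R_0=-R(C_w-\Gamma)R_0$, (A4) gives $\mathrm E\Lambda^2\lesssim r/n$.

The gradient of $F$ in $\mathbf X$ is
$$-n^{-1}R(uv^T+vu^T)R\mathbf XW+n^{-1}R_0(uv^T+vu^T)R_0\mathbf XJ.$$
Its Frobenius norm is $O(n^{-1/2}\Lambda)$, so $\sum_\alpha|\partial_\alpha F|^2\lesssim\Lambda^2/n$.

With $B=B_\alpha$,
$$\tfrac n2\partial_\alpha^2F=(\mathcal B_\alpha\mathcal Ru)^T\mathcal R(\mathcal B_\alpha\mathcal Rv)+(B^TR_0u)^TJ(B^TR_0v),$$
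and $\mathcal B_\alpha\mathcal Rv=(BN^Tv,B^TRv)$. Pairing the block $-Q$ with $J$ gives
$$n|\partial_\alpha^2F|\lesssim\|BN^Tu\|+\|BN^Tv\|+\|B^T(R-R_0)u\|+\|B^T(R-R_0)v\|+\|(Q-J)B^TRv\|.$$
On $\mathcal A$ we have $\operatorname{tr}C_n\lesssim r$, and so $\|Q-J\|_F^2\lesssim r$. By (A1), $\sum_\alpha|\partial_\alpha^2F|^2\lesssim r/n^2+\Lambda^2/n$.

The third derivatives contribute $O(\tau^2/n^2)$ to (A9), as in Lemma 3(ii). Hence $n\operatorname{Var}F\lesssim\rho_n^2$. Integrating over $\mathcal C$ gives
$$\operatorname{Var}(Z_w-Z_{\rm lin})\lesssim\rho_n^2.$$

By (A3), $\mathrm EZ_{\rm lin}=O(n^{-1/2})$. By (A15), and (A19) at $\theta=0$,
$$\mathrm EZ_w=-\sqrt n\langle R_0D_w\,\mathrm ER\rangle+O(n^{-\epsilon}).$$
For $w=w^\circ$, these bounds and (A13) prove (b). For $w\equiv1$, use (A14), $\|D_1\|\lesssim r/n$, and the bound $\mathrm E\|R-R_0\|\lesssim(r/n)^{1/2}$ from (A6). This proves (d). $\square$
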